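# Fair Models from Few Best Responses: Optimal Rates by Averaging the Proximal Center

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian methods for fair classification retrain a model many times with different multipliers. For one parity constraint, Lokhande, Akash, Ravi and Singh bound the number of rounds that their method, FairALM, needs to approach a saddle point of a proximal Lagrangian. We consider $m$ constraints with arbitrary ranges $L_1,\dots,L_m$, and the stronger requirement of a small duality gap for the Lagrangian itself. We show that the number of best responses needed for accuracy $\nu$ is governed by
$$\mathcal N(\nu)=\min_{\theta>0}\Big\{\theta-\sum_{j=1}^m\log\big(1-\exp(-\theta\nu^2/L_j^2)\big)\Big\}.$$
A deterministic algorithm attains this bound. Under mild conditions on the ranges, no randomized algorithm improves on it by more than an absolute constant. For $m=\nu^{-2}$ constraints of unit range the count is $\Theta(m)$, whereas the bounds for exponentiated gradient and cutting planes are both $O(m\log m)$. For mass-weighted parity over any number of disjoint groups, the worst-case count is $\Theta(\nu^{-2/3})$, down from $\widetilde O(1/\nu)$. The algorithm integrates over the center of the proximal term, and its analysis rests on a Grünbaum-type inequality for the resulting average of proximal points.

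## 1 Introduction

A classifier with low overall error can still treat some groups much worse than others. One remedy is to impose parity constraints during training and to attach a multiplier to each. For fixed multipliers the problem is cost-sensitive learning, and a solution is called a *best response*. An outer loop adjusts the multipliers and finally mixes the classifiers it has collected.

**How many rounds are needed?** Each best response is a training run, so their number is the natural cost of the outer loop. The main theorem of FairALM [1] concerns one constraint of range $L$ and a Lagrangian with a proximal term of weight $1/(2\eta)$. It gives a $\nu$-approximate saddle point after $T$ rounds in two regimes:

- $\nu=O(BL\sqrt{\log T/T})$ for multipliers bounded by $B$ and a tuned $\eta$;
- $\nu=O(L^2\log^2T/T)$ for unrestricted multipliers and $\eta=1/T$.

With one constraint, bisection already converges geometrically. The substantial question is therefore what happens with many constraints.

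**Known strategies.** Write $k=(BL/\nu)^2$. A *first* family of methods uses no-regret dynamics [2, 3, 4]. Exponentiated gradient, for example, needs $O(k\log m)$ best responses [2]. A *second* family uses cutting planes [5, 6] and recovers a mixture from an accuracy certificate [7]. This takes $O(m\log k)$ queries; see [8] for a recent treatment of saddle-point problems. A *third* family exploits a mismatch between the geometry of the multipliers and that of the gradients [9, 10]. It reaches the rate $\widetilde O(1/T)$ on the $\ell_1$ ball when gradients are bounded in $\ell_2$.

Matching lower bounds are known when $m$ is polynomially larger than $k$ [11], and when $k$ is polynomially larger than $m$ [5, 12]. Between these regimes, discrepancy theory shows that mixtures of $T$ classifiers with error $O(\sqrt{\log(2m/T)/T})$ exist for $T\le m$ [13, 14]. Those results sparsify a mixture that has already been found, so they do not save any best responses.

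**Scope and contributions.** We determine the number of best responses up to absolute constants, for arbitrary ranges (Theorems 5 and 6). The table lists two special cases, together with the best earlier bounds we know.

| Setting | Earlier | This paper |
|---|---|---|
| $m$ constraints of equal range | $O(\min\{k\log m,\ m\log k\})$ | $\Theta\big(k\log(1+\frac mk)+m\log(1+\frac km)\big)$ |
| Mass-weighted parity, any number of disjoint groups | $\widetilde O(\nu^{-1})$ | $\Theta(\nu^{-2/3})$ |

For $m=1$, both bounds of [1] become exponentially small in $T$. That case is bisection, and we claim no novelty for it. The algorithm is different from FairALM, and the results concern oracle calls, not running time.

## 2 A Primer on Parity Constraints

**Basic notation.** Let $\mathcal H$ be a finite set of classifiers. Each $h\in\mathcal H$ has an error $e_h\in[0,1]$ and a disparity vector $d_h\in\mathbb R^m$ with
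$$|d_{h,j}|\le L_j,\qquad 1\ge L_1\ge\dots\ge L_m>0 .$$
For a distribution $q$ on $\mathcal H$, we write $e_q$ and $d_q$ for the averages. An instance is *feasible* if $d_q=0$ for some $q$. In that case $\mathrm{OPT}=\min\{e_q:d_q=0\}$. Logarithms are natural, and all implied constants are absolute.

Fix a reference population, such as everyone for demographic parity or the positives for equality of opportunity [15]. Let $\mu_h$ be the relevant rate of $h$ on this population, and let $\mu_h^{s}$ be the same rate within a group $s$.

**(a) Parity with a reference group.** Here $d_{h,j}=\mu_h^{s_j}-\mu_h^{s_0}$, and one may take $L_j=1$. The analysis in [1] treats $m=1$.

**(b) Mass-weighted parity.** Following [3], let $d_{h,j}=p_j(\mu_h^{s_j}-\mu_h)$, where $p_j$ is the share of group $s_j$ in the population. Then $L_j=p_j$, and the ranges can differ widely.

## 3 How should convergence be measured?

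Define the Lagrangian, its dual function and its proximal version by
$$\mathcal L(q,\lambda)=e_q+\langle\lambda,d_q\rangle,\qquad D(\lambda)=\min_h\mathcal L(h,\lambda),\qquad \mathcal L_{\eta,\lambda^\circ}(q,\lambda)=\mathcal L(q,\lambda)-\frac{\|\lambda-\lambda^\circ\|_2^2}{2\eta}.$$
A *call* submits any $\lambda\in\mathbb R^m$. It receives a minimizer $h$ of $\mathcal L(\cdot,\lambda)$, together with $(e_h,d_h)$. An algorithm knows the ranges, has no other access to $\mathcal H$, and outputs a mixture of the classifiers it has received.

### 3.1 From Proximal Saddle Points to the Duality Gap

As in [1], a pair $(\bar q,\bar\lambda)$ is a *$\nu$-saddle point* of a function $F$ over a set $\Lambda\ni\bar\lambda$ if
$$F(\bar q,\lambda)-\nu\le F(\bar q,\bar\lambda)\le F(q,\bar\lambda)+\nu\qquad\text{for all }q\text{ and all }\lambda\in\Lambda .$$
In [1], $F$ is the proximal Lagrangian centered at the last dual iterate. For $\|\bar\lambda\|_1\le B$ we also use
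$$\mathrm{Gap}_B(\bar q,\bar\lambda)=\max_{\|\lambda\|_1\le B}\mathcal L(\bar q,\lambda)-D(\bar\lambda)=e_{\bar q}+B\|d_{\bar q}\|_\infty-D(\bar\lambda).$$

**Observation 1.** *(a) If $h$ is a best response to $\lambda^\circ$, then $(h,\lambda^\circ)$ is an $\frac\eta2\|d_h\|_2^2$-saddle point of $\mathcal L_{\eta,\lambda^\circ}$ over $\mathbb R^m$.*

*(b) If $\mathrm{Gap}_B(\bar q,\bar\lambda)\le\nu$, then for every $\eta>0$ the pair is a $\nu$-saddle point of $\mathcal L_{\eta,\bar\lambda}$ over $\{\|\lambda\|_1\le B\}$.*

Part (a) follows by maximizing a quadratic. Part (b) holds because the proximal term is nonpositive and vanishes at its center.

By (a), when $m=1$ and $\eta=1/T$, the unconstrained error minimizer already has accuracy $L^2/(2T)$, however unfair it is. We therefore take the gap as the main criterion.

### 3.2 The Complexity Measure

Put $\beta(u)=-\log(1-\exp(-u))$ and
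$$\mathcal N(\epsilon)=\min_{\theta>0}\Big\{\theta+\sum_{j=1}^m\beta\big(\theta\epsilon^2/L_j^2\big)\Big\}.$$
This expression resembles the entropy conditions for partial colorings in discrepancy theory [16]. We will use
$$\log\frac1u\le\beta(u)\le\log\Big(1+\frac1u\Big),\qquad \mathcal N(\epsilon/a)\le a^2\mathcal N(\epsilon)\quad(a\ge1).\tag{1}$$
The last inequality follows by replacing $\theta$ with $a^2\theta$. The first gives $\mathcal N(\epsilon)\ge1+2\log(L_1/\epsilon)$.

## 4 A Dual Center from Proximal Points

Let $S=\{x\in\mathbb R^n_{\ge0}:\sum_jx_j\le1\}$, and fix weights $k_1,\dots,k_n>0$. Let
$$\psi(u)=u\log u-(1+u)\log(1+u)$$
be the negative Bose–Einstein entropy. It is convex and nonpositive on $[0,\infty)$. The proximal objective with center $z\in\mathbb R^n$ is
$$J(x,z)=\sum_{j=1}^n\Big[\psi(k_jx_j)+\tfrac12(k_jx_j-z_j)^2\Big].$$
For a nonempty compact convex set $K\subseteq S$, let $\phi_K(z)=\min_{x\in K}J(x,z)$. The minimizer $p_K(z)$ is unique and continuous in $z$.

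**Integrating over the proximal center.** Define
$$W(K)=(2\pi)^{-n/2}\int_{\mathbb R^n}\exp(-\phi_K(z))\,dz,\qquad \operatorname{cen}(K)=\mathbb E\,p_K(Z),$$
where $Z$ has density proportional to $\exp(-\phi_K)$. Set $W(\emptyset)=0$. By convexity, $\operatorname{cen}(K)\in K$.

We use $W$ in place of volume. Unlike volume, it is bounded below on every nonempty set.

**Lemma 2.** *For every nonempty compact convex $K\subseteq S$ and every $\theta>0$,*
$$0\le\log W(K)\le2\Big(\theta+\sum_{j=1}^n\beta(\theta/k_j)\Big).$$

**Lemma 3.** *If $|g_j|\le\sqrt{k_j}$ for all $j$, then*
$$W\big(\{x\in K:\langle g,x-\operatorname{cen}(K)\rangle\ge4\}\big)\le\exp(-1/4)\,W(K).$$

**Related constructions.** Without $\psi$, the quantity $W$ is Hadwiger's integral for the Wills functional [17] of a rescaled copy of $K$. Mourtada [18] connects that functional with sequential prediction and metric entropy. Lemma 3 is an analogue of Grünbaum's inequality [6].

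The closest center we know is that of Martínez-Rubio and Guzmán [10]. They average regularized minimizers under a fixed Gaussian law and bound how far the average moves. Here the law depends on $K$, which yields a constant-factor decrease at each cut.

## 5 The Algorithm

We describe the dual player for general reward vectors $g_t$ with $|g_{t,j}|\le L_j$. In the basic application, $g_t$ is the disparity vector of a best response to $\lambda_t=By_t$. For $x=(x^+,x^-)\in\mathbb R^{2m}$, write $\Pi x=x^+-x^-$.

> **Algorithm 1: Averaged proximal cuts**
>
> *Input:* a nonempty compact convex subset $X$ of the unit $\ell_1$ ball of $\mathbb R^m$, the ranges $L_j$, and an accuracy $\epsilon>0$.
>
> 1. Set $n=2m$, $k_j=k_{m+j}=16L_j^2/\epsilon^2$, and $K_1=\{x\in S:\Pi x\in X\}$.
> 2. For $t=1,2,\dots$:
>    - (Dual) Play $y_t=\Pi\operatorname{cen}(K_t)$.
>    - (Primal) Receive $g_t$.
>    - (Cut) Set $K_{t+1}=\{x\in K_t:\langle g_t,\Pi x-y_t\rangle\ge\epsilon\}$. If this set is empty, put $T=t$ and stop.
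> 3. Output a probability vector $w\in\mathbb R^T$ minimizing $\max_{y\in X}\sum_tw_t\langle g_t,y-y_t\rangle$.

### 5.1 Convergence Analysis

We start with a regret bound in which the rounds are weighted in hindsight. In the language of [7], $w$ is an accuracy certificate. All proofs are in the Appendix.

**Lemma 4.** *For any adaptively chosen rewards, Algorithm 1 stops after $T\le1+16\mathcal N(\epsilon/4)$ rounds, and*
$$\sum_{t=1}^Tw_t\langle g_t,y-y_t\rangle\le\epsilon\qquad\text{for all }y\in X.$$

Different choices of $X$ and $g_t$ give the main theorem. Its first two parts correspond to the two regimes of [1].

**Theorem 5.** *Each of the following can be achieved deterministically.*

1. *For any $B,\nu>0$, a pair with $\mathrm{Gap}_B(\bar q,\bar\lambda)\le\nu$, using at most $1+16\mathcal N\big(\frac{\nu}{4B}\big)=O(1+\mathcal N(\nu/B))$ calls.*
2. *For any $\eta,\nu>0$ and any $\lambda^\circ$, a $\nu$-saddle point of $\mathcal L_{\eta,\lambda^\circ}$ over all of $\mathbb R^m$, using at most $1+16\mathcal N\big(\frac{\nu}{8\eta\sum_jL_j}\big)$ calls.*
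3. *For a feasible instance and $0<\nu\le1$, a mixture with*
$$e_{\bar q}\le\mathrm{OPT}+\nu,\qquad\|d_{\bar q}\|_\infty\le\nu,\tag{2}$$
*using $O(\mathcal N(\nu)+\log(2/\nu))$ calls. No bound on the optimal multipliers is needed.*

The next theorem shows that $\mathcal N$ is the right quantity for each sequence of ranges separately.

**Theorem 6.** *Consider a randomized algorithm that makes at most $T$ calls. Suppose it succeeds with probability at least $1/2$ on every feasible instance with ranges $L_1,\dots,L_m$, however the oracle breaks ties.*

1. *Let success mean $\mathrm{Gap}_B\le\nu$. Assume $L_m\ge72\nu/B$. Assume also that either $BL_1\le1$, or $m\ge2$ and $L_2\ge L_1/2$. Then $T=\Omega(\mathcal N(\nu/B))$.*
2. *Let success mean (2), and assume $L_m\ge72\nu$. Then $T=\Omega(\mathcal N(\nu))$.*

*The hard instances can be taken to be equality-of-opportunity problems.*

Under these conditions, part 1 of Theorem 5 is optimal. Part 3 is optimal up to the additive logarithm, which is absorbed whenever $L_1\ge\sqrt\nu$. We do not claim that part 2 is optimal.

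Some condition on $L_m$ is necessary, because a constraint with $L_j\le\nu$ holds automatically in (2). For general ranges, the lower bound can be applied to the sufficiently large ones by setting the other disparities to zero.

### 5.2 What if the two steps are inexact?

Lemma 4 allows arbitrary rewards. Hence, if every response is only $\delta$-optimal, parts 1 and 2 of Theorem 5 hold with accuracy $\nu+\delta$ and the same number of calls.

The center can also be approximated. Suppose we use $\hat x\in K_t$ with $\sum_j\sqrt{k_j}\,|\hat x_j-\operatorname{cen}(K_t)_j|\le1$, and cut at depth $5\epsilon/4$. The set that remains is contained in the one left by an exact cut. So Lemma 4 holds with $5\epsilon/4$ on the right-hand side.

The center is the mean of a bounded function under a log-concave density, and evaluating that density up to normalization is a convex program. Log-concave sampling [19] is thus a natural implementation, and it needs no further best responses. We do not analyze its running time.

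## 6 Two Applications

### 6.1 Equal Ranges

Let $L_j=L$ and $k=(BL/\nu)^2$. The minimum defining $\mathcal N(\nu/B)$ is attained at $\theta=k\log(1+m/k)$. Theorems 5 and 6 give the following.

**Corollary 7.** *For $m\ge2$ and $\nu\le BL/72$, the number of calls necessary and sufficient for $\mathrm{Gap}_B\le\nu$ is*
$$\Theta\Big(k\log\big(1+\tfrac mk\big)+m\log\big(1+\tfrac km\big)\Big).$$

In terms of the number of rounds, the gap is
$$O\Big(BL\sqrt{\tfrac{\log(2m/T)}{T}}\Big)\quad\text{for }T\le m,\qquad O\Big(\tfrac{BL}{\sqrt m}\exp(-\Omega(T/m))\Big)\quad\text{for }T\ge m .$$
The count improves on $\min\{k\log m,m\log k\}$ by an unbounded factor whenever $m\to\infty$ and $k=m^{1\pm o(1)}$. In particular, the accuracy of the sparse mixtures in [13, 14] can be reached without first training a larger ensemble.

### 6.2 Mass-Weighted Parity

**Corollary 8.** *Consider a feasible instance of mass-weighted parity in which each individual belongs to at most $\kappa$ groups. Then (2) can be achieved with $O((\kappa/\nu)^{2/3})$ calls, regardless of the number of groups. For disjoint groups, $\Omega(\nu^{-2/3})$ calls are necessary in the worst case.*

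Equivalently, excess error and disparity both decay as $\kappa T^{-3/2}$. A norm bound on $d_h$ alone, combined with [9, 10], gives a rate of order $1/T$ up to logarithms. The faster rate uses the individual group sizes.

## 7 Conclusion

One explicit function of the constraint ranges determines how many best responses fair classification needs. It recovers the exponentiated-gradient and cutting-plane bounds at the two extremes and is smaller than both in between. For mass-weighted constraints it improves the exponent. Whether a center as cheap as the FairALM update can attain the same count remains open.

## 8 Appendix

Besides the minimax theorem, we use two published results.

- **Prékopa's theorem [20].** If $f(a,z)$ is log-concave on $\mathbb R\times\mathbb R^n$, then $a\mapsto\int f(a,z)\,dz$ is log-concave.
- **The net theorem for halfspaces [22].** Given a finitely supported probability measure on $\mathbb R^N$ and $0<\alpha\le1/2$, there is a subset of its support, of size $O(N\alpha^{-1}\log(1/\alpha))$, that meets every closed halfspace of measure at least $\alpha$.

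### 8.1 Proofs for the Dual Center

**Proof of Lemma 2.** Fix $x\in K$. Since $\psi\le0$, we have $\phi_K(z)\le\frac12\sum_j(k_jx_j-z_j)^2$. Integrating gives $W(K)\ge1$.

For the upper bound, put $a_j=\theta/k_j$ and $u_j=k_jx_j$. Every $x\in S$ satisfies $\sum_ja_ju_j\le\theta$, so
$$-J(x,z)\le2\theta+\sum_j\big[-\psi(u_j)-a_ju_j\big]+\sum_j\big[-a_ju_j-\tfrac12(u_j-z_j)^2\big].$$
We maximize each bracket over $u_j\ge0$, dropping the index.

The first bracket is largest at $u=1/(\exp(a)-1)$, where it equals $\beta(a)$. The maximum of the second is $-z^2/2$ for $z\le a$, and $a^2/2-az$ for $z\ge a$. Its exponential, integrated against $dz/\sqrt{2\pi}$, is at most
$$1+\frac{\exp(-a^2/2)}{a\sqrt{2\pi}}\le1+\frac1{\exp(a)-1}=\exp(\beta(a)).$$
Here we used $\exp(a)-1\le a\exp(a)\le a\exp(\frac12+\frac{a^2}2)$ and $\exp(\frac12)\le\sqrt{2\pi}$. Multiplying over the coordinates proves the claim. ∎

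**Proof of Lemma 3.** The proof has three steps.

1. Moving away from a proximal point has a quadratic cost.
2. A halfspace whose boundary passes through the center retains a constant fraction of $W$.
3. $W$ is almost additive on two separated halfspaces.

**1. Quadratic growth.** We claim that
$$J(x,z)\ge\phi_K(z)+\tfrac12\langle g,x-p_K(z)\rangle^2\qquad\text{for all }x\in K.\tag{3}$$
Let $v=x-p_K(z)$, $x(s)=p_K(z)+sv$ and $\chi(s)=J(x(s),z)$. For $0<s<1$, we have $x_j(s)>0$ whenever $v_j\ne0$. Also,
$$\psi''(u)+1=\frac1u-\frac1{1+u}+1\ge\frac1u .$$
By Cauchy–Schwarz and $\sum_jx_j(s)\le1$,
$$\chi''(s)\ge\sum_{j:v_j\ne0}\frac{k_jv_j^2}{x_j(s)}\ge\Big(\sum_j\sqrt{k_j}\,|v_j|\Big)^2\ge\langle g,v\rangle^2 .$$
The function $\chi$ is continuous on $[0,1]$ and is minimized at $0$. Therefore
$$\chi(0)\le\chi(s)\le(1-s)\chi(0)+s\chi(1)-\tfrac12s(1-s)\langle g,v\rangle^2 .$$
Subtract $\chi(0)$, divide by $s$ and let $s\downarrow0$. This gives (3).

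**2. A halfspace through the center.** Let $Y=\langle g,p_K(Z)\rangle$ and $\bar a=\mathbb EY=\langle g,\operatorname{cen}(K)\rangle$. Define
$$K(a)=\{x\in K:\langle g,x\rangle\le a\},\qquad G(a)=\frac{W(K(a))}{W(K)},\qquad F(a)=\Pr(Y\le a).$$
Since $J$ is jointly convex, so is $(a,z)\mapsto\phi_{K(a)}(z)$, with value $+\infty$ when $K(a)$ is empty. By Prékopa's theorem, $G$ is log-concave. By Lemma 2, $\log G$ is bounded on the interval $\{\langle g,x\rangle:x\in K\}$, in which $Y$ takes its values.

If $p_K(z)\in K(a)$, then $\phi_{K(a)}(z)=\phi_K(z)$. Hence $G\ge F$. Every real random variable satisfies $\Pr(F(Y)\le u)\le u$, so Jensen's inequality gives
$$\log G(\bar a)\ge\mathbb E\log G(Y)\ge\mathbb E\log F(Y)\ge\int_0^1\log u\,du=-1 .$$
This use of Jensen's inequality is classical for distributions with monotone failure rate [21].

**3. Separated halfspaces.** Let $K^-=K(\bar a)$ and $K^+=\{x\in K:\langle g,x\rangle\ge\bar a+4\}$. Both $\phi_{K^-}$ and $\phi_{K^+}$ are at least $\phi_K$.

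If $\langle g,p_K(z)\rangle\le\bar a+2$, then (3) gives $\phi_{K^+}(z)\ge\phi_K(z)+2$. Otherwise it gives $\phi_{K^-}(z)\ge\phi_K(z)+2$. Integrating,
$$W(K^-)+W(K^+)\le(1+\exp(-2))\,W(K).$$
By Step 2,
$$\frac{W(K^+)}{W(K)}\le1+\exp(-2)-\exp(-1)<0.77<\exp(-1/4).\qquad∎$$

### 8.2 Proofs of the Upper Bounds

**Proof of Lemma 4.** The vector $\frac4\epsilon(g_t,-g_t)$ satisfies the hypothesis of Lemma 3. Thus $W(K_{t+1})\le\exp(-1/4)W(K_t)$. If $K_{t+1}$ is nonempty, Lemma 2 gives, for every $\theta>0$,
$$\frac t4\le\log W(K_1)\le2\theta+4\sum_{j=1}^m\beta\Big(\frac{\theta\epsilon^2}{16L_j^2}\Big).$$
So $t\le16\mathcal N(\epsilon/4)$, which bounds $T$.

Every $y\in X$ equals $\Pi x$ for some $x\in K_1$. Since $K_{T+1}$ is empty, $\min_t\langle g_t,y-y_t\rangle<\epsilon$ for all $y\in X$. The minimax theorem gives the stated bound for $w$. ∎

**Proof of Theorem 5.** In each part, $h_t$ is the best response to $\lambda_t$. The mixture $\bar q$ gives weight $w_t$ to $h_t$, and $\bar\lambda=\sum_tw_t\lambda_t$.

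**1. Bounded multipliers.** Let $X$ be the unit $\ell_1$ ball, and take $\lambda_t=By_t$, $g_t=d_{h_t}$ and $\epsilon=\nu/B$. For $\|\lambda\|_1\le B$, Lemma 4 and the concavity of $D$ give
$$\mathcal L(\bar q,\lambda)=\sum_tw_t\big[D(\lambda_t)+\langle d_{h_t},\lambda-\lambda_t\rangle\big]\le D(\bar\lambda)+\nu .$$

**2. Unrestricted multipliers.** Let $\sigma=\sum_jL_j$, and take
$$X=\prod_j[-L_j/\sigma,L_j/\sigma],\qquad\lambda_t=\lambda^\circ+\eta\sigma y_t,\qquad g_t=\tfrac12(d_{h_t}-\sigma y_t),\qquad\epsilon=\frac{\nu}{2\eta\sigma}.$$
Then $|g_{t,j}|\le L_j$. Let $D_\eta(\lambda)=\min_q\mathcal L_{\eta,\lambda^\circ}(q,\lambda)$, which is concave. For $\lambda=\lambda^\circ+\eta\sigma y$, the tangent inequality gives
$$\mathcal L_{\eta,\lambda^\circ}(h_t,\lambda)\le D_\eta(\lambda_t)+2\eta\sigma\langle g_t,y-y_t\rangle .$$
The maximizer of $\mathcal L_{\eta,\lambda^\circ}(\bar q,\cdot)$ over $\mathbb R^m$ corresponds to $y=d_{\bar q}/\sigma$, which lies in $X$. Averaging at this $y$ yields
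$$\max_{\lambda\in\mathbb R^m}\mathcal L_{\eta,\lambda^\circ}(\bar q,\lambda)\le D_\eta(\bar\lambda)+\nu .$$
This implies both saddle-point inequalities.

**3. Error and disparity.** Add a coordinate with range $L_0=1$ and write $y=(y_0,y')$. Take
$$X=[\nu/4,1/2]\times\{\|y'\|_1\le1/2\},\qquad\epsilon=\nu/4,\qquad\lambda_t=y_t'/y_{t,0}.$$
Let $\tau_t=\max\{0,D(\lambda_t)\}$ and $g_t=(e_{h_t}-\tau_t,\,d_{h_t})$. Weak duality gives $0\le\tau_t\le\mathrm{OPT}\le1$, so $|g_{t,0}|\le1$. Moreover,
$$\langle g_t,y_t\rangle=y_{t,0}\,(D(\lambda_t)-\tau_t)\le0 .$$
Lemma 4 therefore implies
$$y_0(e_{\bar q}-\mathrm{OPT})+\tfrac12\|d_{\bar q}\|_\infty\le\nu/4\qquad\text{for all }y_0\in[\nu/4,1/2].$$
Taking $y_0=1/2$ bounds the error. Taking $y_0=\nu/4$ and using $e_{\bar q}-\mathrm{OPT}\ge-1$ bounds the disparity.

Finally, replacing $\theta$ with $\theta+1$ shows that the extra coordinate increases $\mathcal N(\nu)$ by at most $1+\beta(\nu^2)$. The call count follows from (1). ∎

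### 8.3 Proof of the Lower Bound

We first study an auxiliary problem. Fix $R_1\ge\dots\ge R_m\ge72$. An instance is a finite family $V$ of vectors $v=(v_0,v')\in\mathbb R\times\mathbb R^m$ with
$$0\in\operatorname{conv}V,\qquad|v_0|\le R_1/4,\qquad|v'_j|\le R_j/2 .$$
A query is a linear functional on $\mathbb R^{m+1}$, and the answer is a minimizer in $V$. The goal is a convex combination $v$ of the answers with
$$v_0+\|v'\|_\infty\le2 .$$
Suppose an algorithm achieves this with probability at least $1/2$ on every instance, using at most $T$ queries. Necessarily $T\ge1$. The proof of Theorem 6 has four steps.

1. A support-size argument shows that, for an absolute constant $C\ge1$,
$$j\le CT\exp(CT/R_j^2)\qquad\text{for all }j\le m.\tag{4}$$
2. A search argument shows that, with $\log_+=\max\{\log,0\}$,
$$\sum_{j\le r}\log_+(R_j^2/r)=O(T+r)\qquad\text{for all }r\le m.\tag{5}$$
3. These two bounds are combined into a bound on $\mathcal N$.
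4. The auxiliary problem is embedded in fair classification.

Step 1 follows the strategy of Klein and Young [11], with the net theorem in place of their discrepancy argument. Step 2 adapts the nested functions of [5] and the string-guessing argument of [12] to unequal ranges.

**1. The support-size bound.** For independent uniform signs and $0\le s\le1/4$,
$$\Pr(\xi_1+\dots+\xi_T\ge sT)\ge\gamma\exp(-3Ts^2),\tag{6}$$
where $\gamma>0$ is absolute. We recall the proof of this standard estimate.

For $T<64$ the probability is at least $2^{-64}$. For $T\ge64$, give each sign the mean $s'=s+2/\sqrt T\le1/2$. By Chebyshev's inequality, the event then has probability at least $3/4$. The relative entropy of this law with respect to the uniform law is at most $Ts'^2\le2Ts^2+8$. By data processing, the probability $P$ in (6) satisfies $\frac34\log(1/P)\le2Ts^2+8+\log2$. This proves (6).

Now fix $j$ and let $N=2T$. For a probability vector $w\in\mathbb R^N$ with at most $T$ nonzero entries, consider the halfspace
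$$\{\xi:\langle\xi,w-\mathbf 1/N\rangle\ge9/R_j\}.$$
Choose a set $I$ of $T$ indices outside the support of $w$. For uniform $\xi\in\{\pm1\}^N$, the inner product is $-\frac1N\sum_{h\in I}\xi_h$ plus an independent symmetric variable. By (6) with $s=18/R_j$, the halfspace has measure at least
$$\alpha=\tfrac\gamma2\exp(-972\,T/R_j^2).$$
The net theorem gives sign vectors $\xi^{(1)},\dots,\xi^{(M)}$ that meet all these halfspaces, with $M=O(T/\alpha^2)$. Hence $M\le CT\exp(CT/R_j^2)$ for a suitable $C$.

Suppose $M\le j$. Define $N$ vectors, indexed by $h$, by
$$v'_{h,i}=\frac{R_j}4\Big(\xi^{(i)}_h-\frac1N\sum_{h'}\xi^{(i)}_{h'}\Big)\qquad(i\le M),$$
with all other coordinates zero, including the zeroth. They satisfy the range conditions and average to zero. Every mixture of at most $T$ of them has a coordinate of size at least $9/4$, so the algorithm always fails. Therefore $j<M$, which proves (4).

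**2. The search bound.**

*Blocks.* For each $b\ge0$ with $2^{b+1}-1\le r$, let
$$I_b=\{2^b,\dots,2^{b+1}-1\},\qquad\rho_b=R_{2^{b+1}-1},\qquad\ell_b=\Big\lfloor\log_{16}\frac{\rho_b2^{b/2}}{4r}\Big\rfloor .$$
Put $Q=\sum_b2^b\max\{\ell_b-1,0\}$.

The index intervals $[2^{b+1}-1,\,2^{b+2}-1)$ cover $\{1,\dots,r\}$, and $R_j\le\rho_b$ on the $b$-th of them. The definition of $\ell_b$ gives
$$\log_+(\rho_b^2/r)\le6\max\{\ell_b-1,0\}+15+\log(r/2^b).$$
Consequently,
$$\sum_{j\le r}\log_+(R_j^2/r)\le\sum_b2^{b+1}\log_+(\rho_b^2/r)\le12Q+O(r).$$
It remains to prove $Q\le4T$. We may assume $Q>0$, and we keep only the blocks with $\ell_b\ge2$.

*The random instance.* For each block, take the rows $\omega_i$ ($i\in I_b$) of a Hadamard matrix of order $2^b$, viewed as vectors supported on $I_b$. Define
$$y_i(\lambda)=\frac{\rho_b}{2\cdot4^{\ell_b}}\langle\omega_i,\lambda\rangle .$$
For each $i\in I_b$, draw independent uniform signs $\xi_{i,a}$ for $0\le a<\ell_b$. Set
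$$c_{i,\ell_b}=0,\qquad c_{i,a}=c_{i,a+1}+\xi_{i,a}4^a .$$
The signs describe a path in a binary tree, from the root at height $\ell_b$ to a leaf at height $0$. The node of this path at height $a$ contributes two affine *pieces*,
$$\lambda\mapsto\pm4^a\big(y_i(\lambda)-c_{i,a}\big)-\tfrac12(16^a-1).$$
Write each piece as $-v_0-\langle v',\lambda\rangle$, and let $V$ be the resulting family of vectors.

Since $|c_{i,a}|\le4^{\ell_b}/3$, we have $|v_0|\le16^{\ell_b}\le R_1/4$. Also $|v'_j|\le\rho_b/2\le R_j/2$ for $j\in I_b$. The two pieces of any leaf average to zero. Thus $V$ is a valid instance.

*Success requires a leaf.* Let $\lambda^*$ be supported on the retained blocks and satisfy $y_i(\lambda^*)=c_{i,0}$ for all $i$. By orthogonality, its restriction to $I_b$ has Euclidean norm at most $16^{\ell_b}/\rho_b$, and hence $\ell_1$ norm at most $2^b/r$. So $\|\lambda^*\|_1\le1$.

We have $|c_{i,0}-c_{i,a}|\le(4^a-1)/3$. At $\lambda^*$, a piece of height $a\ge1$ therefore has value at most
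$$\tfrac13 4^a(4^a-1)-\tfrac12(16^a-1)\le-\tfrac72 .$$
Any mixture of such pieces satisfies $v_0+\|v'\|_\infty\ge v_0+\langle v',\lambda^*\rangle\ge7/2$. A successful algorithm must therefore receive a leaf piece.

*Answering queries.* Consider a query $\lambda_0v_0+\langle\lambda,v'\rangle$. The oracle must maximize
$$\pm4^a\big(y_i(\lambda)-\lambda_0c_{i,a}\big)-\tfrac{\lambda_0}2(16^a-1).$$
If $\lambda_0\le0$, a root piece is optimal, because $4^a|c_{i,a}|+\frac12 16^a\le\frac12 16^{\ell_b}$ for $a<\ell_b$. The oracle returns an optimal root piece, and this reveals no signs.

Otherwise, rescale so that $\lambda_0=1$. Fix an order on the pieces of all nodes of the full binary trees. The oracle returns the first maximizer that belongs to $V$. We simulate this oracle, revealing signs from the roots downward only when needed.

For a node of height $a\ge1$ and center $c$, the maximum of the four pieces of its two children is
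$$U_{a,c}(y)=4^{a-1}|y-c|+\tfrac12(16^{a-1}+1).$$
For $a\ge2$ and $c'=c\pm4^{a-1}$,
$$U_{a-1,c'}(y)\le4^{a-2}|y-c|+\tfrac9{32}16^{a-1}+\tfrac12<U_{a,c}(y).\tag{7}$$
Call a piece a *candidate* if its node is a revealed node of a path, or is a child of the lowest revealed node of that path. By (7), every piece of $V$ that is not a candidate has a strictly smaller value than some candidate.

The simulation selects the first candidate of maximal value and proceeds as follows.

- If its node is already revealed, return it.
- Otherwise, reveal the next sign in its tree. If the selected node lies on the path, return the piece. If not, select again.

The returned piece is exactly the first maximizer in $V$. The algorithm's view depends only on its own randomness and the revealed signs, so the unrevealed signs remain independent and uniform. Each revelation therefore ends the current query with conditional probability $1/2$. In expectation, at most $2T$ signs are revealed in total.

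*A leaf requires $Q$ signs.* Suppose a leaf piece of tree $i$ is returned, and let $\zeta=|y_i(\lambda)-c_{i,1}|$. The value of this piece is at most $\zeta+1$. It is also at least $4\zeta-15/2$, which is the value of a piece of its parent. Hence $\zeta\le17/6$, and the value is less than $4$.

A tree whose lowest revealed node has height at least $2$ has a candidate of value at least $17/2$. So when a leaf piece is returned, every path has been revealed down to height at most $1$. That takes at least $Q$ signs. Markov's inequality gives $1/2\le2T/Q$, which proves (5).

**3. Combining the bounds.** Let $\theta=2CT$ and $r=\min\{m,\lfloor\theta\rfloor\}$. For $j>\theta$, (4) gives
$$\exp(-\theta/R_j^2)\le\Big(\frac{\theta}{2j}\Big)^2\le\frac14 .$$
Thus $\beta(\theta/R_j^2)\le\theta^2/(2j^2)$, and these terms sum to at most $\theta$. For $j\le r$, (1) gives $\beta(\theta/R_j^2)\le1+\log_+(R_j^2/r)$. Using (5), we conclude that
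$$\theta+\sum_{j=1}^m\beta(\theta/R_j^2)=O(T).\tag{8}$$

**4. The embedding.** First suppose $BL_1\le1$. Set $R_j=BL_j/\nu$, and associate with each $v\in V$ a classifier with
$$e_h=\tfrac12+\nu v_0,\qquad d_h=\tfrac\nu B\,v' .$$
The instance is feasible, and $D(\lambda)\le\mathrm{OPT}\le1/2$ for all $\lambda$. A best response is one linear query. A gap of at most $\nu$ implies $v_0+\|v'\|_\infty\le1$ for the corresponding mixture, so (8) gives part 1 in this case. With $B=1$, condition (2) implies $v_0+\|v'\|_\infty\le2$, which gives part 2.

Now suppose $L_2\ge L_1/2$. Apply the auxiliary problem to the $m-1$ ranges $BL_2/\nu,\dots,BL_m/\nu$, and set
$$e_h=\tfrac12,\qquad d_h=\tfrac\nu B\,(v_0,v').$$
A gap of at most $\nu$ implies $\|(v_0,v')\|_\infty\le1$. By (8), $T=\Omega(\mathcal N'(\nu/B))$, where $\mathcal N'$ is formed from $L_2,\dots,L_m$. Since $L_1\le2L_2$,
$$\mathcal N(\epsilon)\le2\mathcal N'(\epsilon/2)\le8\mathcal N'(\epsilon).$$
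This completes part 1.

In all these instances, $e_h\in[\frac14,\frac34]$ and $|d_{h,j}|\le L_j/2$. To realize them, let a quarter of the population be positive, divided among disjoint groups $s_0,\dots,s_m$. Let the features contain the group, the label and an independent uniform variable. By thresholding that variable, a classifier can have any prescribed false negative rates and any false positive rate.

Give $h$ the false negative rate $\frac12$ on $s_0$ and $\frac12+d_{h,j}$ on $s_j$. If $\mu_h$ is its overall false negative rate, give it the false positive rate $(4e_h-\mu_h)/3\in[0,1]$. It then has exactly the required error and equality-of-opportunity disparities. ∎

### 8.4 Proof of Corollary 8

We have $\sum_jL_j=\sum_jp_j\le\kappa$, and $\beta(u)\le\log(1+1/u)\le u^{-1/2}$. Therefore
$$\mathcal N(\nu)\le\min_{\theta>0}\Big\{\theta+\frac{\kappa}{\nu\sqrt\theta}\Big\}\le2(\kappa/\nu)^{2/3}.$$
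Part 3 of Theorem 5 gives the upper bound.

For the lower bound, take $m=\lceil\nu^{-2/3}\rceil$ and $p_j=L_j=1/(2m)$. Then $L_j^2/\nu^2=\Theta(m)$, so $\mathcal N(\nu)=\Theta(m)$ by the formula in Section 6.1. For small $\nu$, part 2 of Theorem 6 applies.

It remains to realize the hard instances in mass-weighted form. Give $h$ the false negative rate $\frac12+d_{h,j}/p_j$ on $s_j$, and the rate $\frac12-2\sum_jd_{h,j}$ on the remaining half of the positives. These rates lie in $[0,1]$ because $|d_{h,j}|\le p_j/2$. The overall rate is $\mu_h=\frac12$, so $p_j(\mu_h^{s_j}-\mu_h)=d_{h,j}$. The false positive rate is chosen as in Step 4 above. ∎
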